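# On the Reliability Level at Which Gaussian Mixture Chance Constraints Become Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear chance constraint with Gaussian mixture coefficients is convex for every choice of the component means. The answer is an exact reliability threshold that depends only on the weights and on the relative condition numbers of *pairs* of covariance matrices. For $K$ equally weighted components whose largest relative condition number is $\kappa$, the constraint is convex whenever the allowed violation probability is at most $\frac1K\min\{\frac12,\,2\Phi(-\frac12(\kappa^{1/4}-\kappa^{-1/4}))\}$, and this bound is sharp. The threshold also separates complexity classes. Up to it, the chance-constrained linear program can be solved to accuracy $\tau$ in time polynomial in the input size and $\log(1/\tau)$. Immediately beyond it, the problem is NP-hard. A second sharp transition occurs when the violation probability reaches half the smallest mixture weight. Up to that level, for bounded $\kappa$, the problem can be solved in time polynomial in $K$ and $1/\tau$. Immediately beyond it, a constant accuracy is NP-hard to attain, even with identity covariance matrices.

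## 1. Introduction

A chance constraint requires a random inequality to hold with a prescribed probability. Consider the problem

$$Z^\star(\theta):=\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad p(x):=\mathbb P[\xi^\top x\le b]\ge\theta, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is a polytope and $\theta\in(0,1)$. The vector $\xi$ follows the Gaussian mixture model (GMM) $\sum_{k=1}^K w_k\mathcal N(\mu_k,\Sigma_k)$. We call $\varepsilon:=1-\theta$ the *risk level*, and set $Z^\star(\theta)=\infty$ if (1) is infeasible.

**Assumption 1.** We have $n\ge2$ and $K\ge2$. The weights are positive and sum to one, and every $\Sigma_k$ is positive definite.

Write $\sigma_k(x)=\sqrt{x^\top\Sigma_kx}$ and $Q=1-\Phi$, where $\Phi$ is the standard normal distribution function. For $x\ne0$,

$$1-p(x)=\sum_{k=1}^K w_k\,Q\!\left(\frac{b-\mu_k^\top x}{\sigma_k(x)}\right).$$

Dey, Mehrotra and Subramanyam [2] approximate (1) by nonconvex mixed-binary quadratic programs. They motivate this with a planar two-component example in which $p$ is nonconvex. They also contrast their model with that of Fathabad et al. [3], which is convex but requires proportional covariance matrices and $\varepsilon\le\frac12\min_kw_k$.

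This contrast raises a question. *How different can the covariance matrices be before convexity is lost, and does the problem become hard at that same point?* We show that they can be quite different. For instance, the planar example of [2] has a convex feasible set for every $\theta\ge3/4$, and this stays true however far apart its means are moved.

### 1.1. Contributions

The difference in shape between two components is measured by

$$\kappa_{jk}:=\frac{\lambda_{\max}(\Sigma_j^{-1}\Sigma_k)}{\lambda_{\min}(\Sigma_j^{-1}\Sigma_k)}\ge1 .$$

This number equals one exactly when $\Sigma_j$ and $\Sigma_k$ are proportional.

Theorem 1 gives the exact risk level $\varepsilon^\star$ up to which the chance constraint is convex for all means. It holds for any weights and covariance matrices. The main step is a reduction to pairs: as the risk level grows toward $\frac12\min_k w_k$, any loss of convexity is first caused by two components. Corollary 1 gives a closed form for equal weights. It also shows that the risk level of [3] remains valid whenever all $\kappa_{jk}\le12.5$.

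Theorems 2 and 3 determine the complexity of (1). Fix the weights, the risk level, and a bound $\kappa$ on all $\kappa_{jk}$. Let $\varepsilon^\star(w,\kappa)$ be the smallest threshold in this class, and let $w_{\min}=\min_kw_k$. There are three regimes.

| Risk level | Solving (1) to accuracy $\tau$ |
|---|---|
| $\varepsilon\le\varepsilon^\star(w,\kappa)$ | polynomial in the input size and $\log(1/\tau)$ |
| $\varepsilon^\star(w,\kappa)<\varepsilon\le w_{\min}/2$ | NP-hard, but polynomial in the input size and $1/\tau$ |
| $w_{\min}/2<\varepsilon<w_{\min}$ | NP-hard for a constant $\tau$ |

Both algorithms remain polynomial when $K$ and the weights are part of the input. Theorem 3 also gives hardness results for $\varepsilon\ge w_{\min}$.

### 1.2. Notation

The standard normal density is $\phi$, the Euclidean norm is $\|\cdot\|$, and $[K]=\{1,\dots,K\}$. Sums without limits run over $k\in[K]$. The infimum of the empty set is $\infty$. The symbol "poly" denotes a polynomial in the encoding length of the data at hand.

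## 2. Related Literature

For one Gaussian component and $\theta\ge1/2$, the chance constraint is a second-order cone constraint [10]. For mixtures, Hu, Sun and Zhu [9] obtain global solutions by spatial branch-and-bound. The idea of dividing the risk among the components, which we use in Section 4.1, appears in their work. Hu et al. [8] study convex inner approximations and give a recent example of a nonconvex feasible set.

Convexity at sufficiently high reliability is known as *eventual convexity*; see [7, 11, 14]. The usual proofs establish concavity of the probability function, or of its separate terms. For a term $\Phi((b-\mu^\top x)/\sigma(x))$, Zhang and Lisser [15] compute the best thresholds that this method allows. These thresholds depend on the mean and tend to one as it grows. They attribute the first eventual convexity result for Gaussian mixtures to Liu et al. (reference 39 of [15]), which we know only through their account. We work with the quantile of the whole mixture instead. This removes the dependence on the means and gives a condition that is also necessary.

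Optimization under a quantile constraint is NP-hard for scenario distributions with a growing number of scenarios [1]. In our hardness results, the number of components, their weights and the reliability are all fixed. The first reduction adapts the polytope that Matsui [12] used for linear multiplicative programming, which follows the work of Pardalos and Vavasis [13] on quadratic programs with one negative eigenvalue. The second uses the standard encoding of maximum cut as norm maximization.

The closest works are [2] and [3]. The convex regime of [3] is the special case $\kappa_{jk}\equiv1$ of the sufficiency part of Theorem 1. The formulations of [2] apply in all regimes, but come with no polynomial running time bound. To our knowledge, neither the exact threshold nor the complexity transitions have been established before.

## 3. The Convexity Threshold

We first define the threshold. For a pair $j\ne k$ and numbers $z_j,z_k>0$, let

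$$F_{jk}(z_j,z_k):=\left(1+z_j^2+r\,z_jz_k\right)\left(1+z_k^2+\frac{z_jz_k}{r}\right),\qquad r:=\frac{w_j\phi(z_j)}{w_k\phi(z_k)}.$$

**Definition 1.** The *critical risk* of the pair $j\ne k$ and the *threshold* of the mixture are

$$E_{jk}:=\inf\left\{w_jQ(z_j)+w_kQ(z_k)\ :\ z_j,z_k>0,\ F_{jk}(z_j,z_k)<\frac{(1+\kappa_{jk})^2}{4\kappa_{jk}}\right\}, \tag{2}$$

$$\varepsilon^\star:=\min\Big\{\frac{w_{\min}}2,\ \min_{j<k}E_{jk}\Big\}. \tag{3}$$

### 3.1. Curvature of the Quantile Function

For $x\ne0$, let $q(x)$ be the unique solution of

$$\sum w_kQ\!\left(\frac{q(x)-\mu_k^\top x}{\sigma_k(x)}\right)=\varepsilon,$$

and set $q(0)=0$. This is the value-at-risk of $\xi^\top x$, and $p(x)\ge\theta$ holds exactly when $q(x)\le b$. The function $q$ is positively homogeneous. By the implicit function theorem it is smooth away from the origin, and hence it is continuous everywhere.

**Proposition 1.** *Fix $\theta$, the weights and the covariance matrices. The set $\{x:p(x)\ge\theta\}$ is convex for all means and all $b$ if and only if $q$ is convex for all means.*

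*Proof.* A convex function has convex sublevel sets. Conversely, suppose that $q(\frac12(x'+x''))>\frac12(q(x')+q(x''))$ for some $x'\ne x''$. Adding a vector $\nu$ to every mean adds $\nu^\top x$ to $q(x)$. Choose $\nu$ so that the new quantile has the same value $b$ at $x'$ and $x''$. These two points are then feasible, and their midpoint is not. ∎

For linearly independent $x,h\in\mathbb R^n$, define

$$s_k:=\frac{x^\top\Sigma_kh}{x^\top\Sigma_kx},\qquad y_k:=\left(\frac{h^\top\Sigma_kh}{x^\top\Sigma_kx}-s_k^2\right)^{1/2}>0 .$$

In the next lemma, primes denote derivatives at $t=0$ along the line $x+th$. Direct differentiation gives $\sigma_k'=s_k\sigma_k$ and $\sigma_k''=y_k^2\sigma_k$.

**Lemma 1.** *Let $z_k=(q-\mu_k^\top(x+th))/\sigma_k$, $v_k=z_k'$ and $\pi_k=w_k\phi(z_k)$. At $t=0$,*

$$\sum w_kQ(z_k)=\varepsilon,\qquad\sum\pi_kv_k=0, \tag{4}$$

$$q''\sum\frac{\pi_k}{\sigma_k}=H:=\sum\pi_k\left(z_kv_k^2+2s_kv_k+z_ky_k^2\right). \tag{5}$$

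*Conversely, every $(z,v)\in\mathbb R^K\times\mathbb R^K$ satisfying (4) arises from some choice of means.*

*Proof.* The first identity in (4) holds along the whole line. Differentiating it once gives the second identity. Differentiating it twice gives $\sum\pi_kz_k''=\sum\pi_kz_kv_k^2$. From $q=\mu_k^\top(x+th)+z_k\sigma_k$ we get

$$q''/\sigma_k=z_k''+2s_kv_k+z_ky_k^2.$$

Multiplying by $\pi_k$ and summing proves (5).

For the converse, choose $\mu_k$ with $\mu_k^\top x=-z_k\sigma_k$ and $\mu_k^\top h=-\sigma_k(v_k+z_ks_k)$. Then $q(x)=0$ and the prescribed $z_k$ are attained. Let $\tilde v_k$ be the resulting derivatives. They satisfy $q'/\sigma_k=\tilde v_k-v_k$. Multiplying by $\pi_k$ and summing gives $q'=0$, so $\tilde v=v$. ∎

The means have now been eliminated: it remains to decide whether $H$ can be negative under (4). If $\varepsilon\le w_{\min}/2$, then $w_kQ(z_k)<\varepsilon\le w_k/2$, so every $z_k$ is positive. For positive $z_k$ we use the variable

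$$a_k:=w_k\phi(z_k)/z_k .$$

This is a decreasing bijection of $(0,\infty)$, so we may regard $z_k$ as a function of $a_k$. Set

$$R_k(a_k):=w_kQ(z_k),\qquad B_k(a_k):=a_kz_k^2=w_kz_k\phi(z_k).$$

Both functions extend continuously to $a_k=0$ with value zero. The function $R_k$ increases strictly, with limit $w_k/2$. On $\mathbb R_+^K$, define the continuous functions

$$R(a):=\sum R_k(a_k),\qquad V(a):=\min_{\lambda\in\mathbb R}\sum a_k(s_k-\lambda)^2,\qquad G(a):=V(a)-\sum y_k^2B_k(a_k).$$

For $a\ne0$, the minimum in $V$ is attained at $\bar s=\sum a_ks_k/\sum a_k$.

By (4), we may replace $s_k$ by $s_k-\bar s$ in $H$. Since $\pi_k=a_kz_k$, completing the square gives

$$H=\sum a_k\,(z_kv_k+s_k-\bar s)^2-G(a). \tag{6}$$

The choice $v_k=-(s_k-\bar s)/z_k$ satisfies $\sum\pi_kv_k=0$. Hence the smallest value of $H$ over admissible $v$ is exactly $-G(a)$.

### 3.2. Reduction to Two Components

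We begin with vectors $a$ that have two positive entries.

**Lemma 2.** *Let $j\ne k$.*

*(a) Let $a\in\mathbb R^K_+$ have support $\{j,k\}$. There are linearly independent $x,h$ with $G(a)>0$ if and only if $F_{jk}(z_j,z_k)<(1+\kappa_{jk})^2/(4\kappa_{jk})$.*

*(b) If $\kappa_{jk}>1$, there are linearly independent $x,h$ with $y_j>y_k$.*

*Proof.* See Appendix A. ∎

The next lemma shows that additional components never help to make $G$ positive at a lower risk.

**Lemma 3.** *Fix $s_k\in\mathbb R$ and $y_k>0$ for $k\in[K]$. Suppose that $G(a^0)>0$ and $R(a^0)\le w_{\min}/2$. Then some $a\in\mathbb R_+^K$ with exactly two positive entries satisfies $G(a)>0$ and $R(a)<R(a^0)$.*

*Proof.* Let $a^1=ta^0$, with $t<1$ so close to one that $G(a^1)>0$. Then $R(a^1)<R(a^0)\le w_{\min}/2$, so the set $\{R\le R(a^1)\}$ is compact. Hence $R$ has a minimizer $a$ on $\{G\ge G(a^1)\}$.

The support $S$ of $a$ has at least two elements, since otherwise $V(a)=0$ and $G(a)\le0$. Suppose that $|S|\ge3$. We restrict all functions and sums to the coordinates in $S$, where everything is smooth. Translating all $s_k$ by a constant leaves $G$ unchanged, so assume that $\sum a_ks_k=0$.

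*Derivatives.* Put $u_k=z_k^2$. From $da_k/dz_k=-w_k\phi(z_k)(1+u_k)/u_k$, the derivatives with respect to $a_k$ are

$$R_k'=\frac{u_k}{1+u_k},\qquad B_k'=\frac{u_k(u_k-1)}{1+u_k},\qquad R_k''=\frac{u_k'}{(1+u_k)^2},\qquad B_k''=\frac{u_k'\,(u_k^2+2u_k-1)}{(1+u_k)^2},$$

where $u_k'<0$. Also $\partial_kG(a)=s_k^2-y_k^2B_k'$.

*First-order condition.* We have

$$a^\top\nabla G(a)=G(a)+\sum\frac{2y_k^2a_ku_k}{1+u_k}>0,$$

so $\nabla G(a)\ne0$. Since $\nabla R(a)\neq0$, the constraint is active and $\nabla R(a)=\nu\nabla G(a)$ for some $\nu>0$. With $Y_k=\nu y_k^2$, this reads

$$\nu s_k^2=R_k'+Y_kB_k'=\frac{u_k}{1+u_k}\big(1+Y_k(u_k-1)\big).$$

The left side is nonnegative, so $1+Y_k(u_k-1)\ge0$. Therefore, for every $k\in S$,

$$R_k''+Y_kB_k''=\frac{u_k'}{(1+u_k)^2}\Big(\big[1+Y_k(u_k-1)\big]+Y_k(u_k^2+u_k)\Big)<0. \tag{7}$$

*Second-order condition.* As $|S|\ge3$, there is a nonzero $d\in\mathbb R^S$ with $d^\top\nabla G(a)=0$ and $\sum d_ks_k=0$. The weighted mean $\bar s$ stays zero along $a+td$, so $V$ is affine in $t$ near zero. By (7),

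$$d^\top\nabla^2(R-\nu G)(a)\,d=\sum(R_k''+Y_kB_k'')\,d_k^2<0.$$

This contradicts the second-order necessary condition for a constrained minimum. Hence $|S|=2$. ∎

### 3.3. Exactness of the Threshold

We can now prove the main result of this section.

**Theorem 1.** *Fix weights and covariance matrices satisfying Assumption 1.*

*(a) If $\varepsilon\le\varepsilon^\star$, then $q$ is convex for all means. Hence $\{x:p(x)\ge\theta\}$ is convex for all means and all $b$.*

*(b) Suppose that $\varepsilon>\varepsilon^\star$, and exclude the case in which $\varepsilon=w_{\min}$ and all covariance matrices are proportional. Then $q''<0$ for some means and some linearly independent $x,h$. Hence $\{x:p(x)\ge\theta\}$ is nonconvex for some means and some $b$.*

*Proof.* (a) Suppose that $q''<0$ for some means and some linearly independent $x,h$. All $z_k$ are positive, so (4)–(6) give a vector $a^0$ with $R(a^0)=\varepsilon$ and $G(a^0)>0$. Lemma 3 gives a vector $a$ supported on a pair $\{j,k\}$, with $G(a)>0$ and $R(a)<\varepsilon$. By Lemma 2(a), $E_{jk}\le R(a)<\varepsilon$, a contradiction.

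Thus $q$ is convex on every line that misses the origin. Since $q$ is continuous and $n\ge2$, it is convex on $\mathbb R^n$.

(b) By Lemma 1 and Proposition 1, it suffices to find $x,h$ and a solution of (4) with $H<0$. Label the components so that $w_1=w_{\min}$.

*Case 1: $\varepsilon\le w_1/2$.* Then $E_{jk}<\varepsilon$ for some pair. Lemma 2(a) gives $x,h,a$ with $G(a)>0$ and $R(a)<\varepsilon$. By continuity, we may make all entries of $a$ positive. The function

$$G(ta)/t=V(a)-\sum y_k^2\,a_k\,z_k(ta_k)^2$$

increases with $t$, and $R(ta)\to1/2$ as $t\to\infty$. Thus some $t>1$ has $R(ta)=\varepsilon$ and $G(ta)>0$. The minimizing $v$ in (6) gives $H<0$.

*Case 2: $w_1/2<\varepsilon<w_1$.* Take any $x,h$ and $v=0$. Let $z_2=\dots=z_K\to\infty$, with $z_1$ determined by (4). Then $z_1\to Q^{-1}(\varepsilon/w_1)<0$, and $H=\sum\pi_kz_ky_k^2$ has a negative limit.

*Case 3: $\varepsilon>w_1$.* Take any $x,h$. Let $z_1\to-\infty$, with $z_2=\dots=z_K$ determined by (4). This common value has a finite limit. Set $v_1=1/\pi_1$, and $v_k=-1/\sum_{l\ge2}\pi_l$ for $k\ge2$. Then $H=z_1/\pi_1+O(1)\to-\infty$.

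*Case 4: $\varepsilon=w_1$.* Some covariance matrix, say $\Sigma_2$, is not proportional to $\Sigma_1$. Choose $x,h$ with $y_1>y_2$ by Lemma 2(b). Set $v=0$, $z_1=-t$ and $z_k=2t$ for $k\ge3$, and let $t\to\infty$. Equation (4) gives $w_2Q(z_2)=(1+o(1))\,w_1Q(t)$. Since $\phi(t)\sim tQ(t)$, we get $z_2\sim t$ and

$$H=w_1Q(t)\,t^2\,\big(y_2^2-y_1^2+o(1)\big)<0.\qquad∎$$

**Remark.** The exclusion in (b) is necessary. If $K=2$, $w_1=w_2=\varepsilon=1/2$ and $\Sigma_1=\Sigma_2$, then $q(x)=\frac12(\mu_1+\mu_2)^\top x$ is linear.

Since $q$ is positively homogeneous, Theorem 1 also identifies the levels at which value-at-risk is subadditive on the linear portfolios $\xi^\top x$ for all means. The next result makes the threshold explicit.

**Corollary 1.** *Let $\kappa=\max_{j<k}\kappa_{jk}$ and $\bar z=\frac12(\kappa^{1/4}-\kappa^{-1/4})$. Then*

$$\varepsilon^\star\ \ge\ w_{\min}\,\min\{\tfrac12,\ 2Q(\bar z)\}, \tag{8}$$

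*with equality when the weights are equal. In particular, $\varepsilon^\star=w_{\min}/2$ whenever $\kappa\le12.5$.*

*Proof.* See Appendix A. ∎

## 4. Complexity on Either Side of the Threshold

From now on all data are rational, and $\mathcal X$ is given by linear inequalities. As in [2], we exclude the discontinuity of $p$ at the origin that occurs when $b=0$.

**Assumption 2.** Either $b\ne0$ or $0\notin\mathcal X$.

**Definition 2.** Let $\tau\in(0,1/2]$. An algorithm *solves (1) to accuracy $\tau$* if it either reports correctly that (1) is infeasible, or returns $x\in\mathcal X$ with

$$p(x)\ge\theta-\tau,\qquad c^\top x\le Z^\star(\theta)+\tau .$$

This is the kind of guarantee given by the outer approximation of [2]. For $\tau<\varepsilon$, any point returned when the algorithm is run at level $\theta+\tau$ satisfies the original constraint exactly.

### 4.1. Polynomial-Time Algorithms

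We divide the components into blocks and give each block a share of the risk. Let $S_1,\dots,S_J$ be a partition of $[K]$, and let $\beta_i$ be rational numbers with $0<\beta_i\le\frac12\min_{k\in S_i}w_k$. Define $q_i(0)=0$, and define $q_i(x)$ for $x\ne0$ by

$$\sum_{k\in S_i}w_kQ\!\left(\frac{q_i(x)-\mu_k^\top x}{\sigma_k(x)}\right)=\beta_i .$$

**Lemma 4.** *Suppose that every $q_i$ is convex, and let $Z=\min\{c^\top x:x\in\mathcal X,\ \max_iq_i(x)\le b\}$. In time polynomial in the input size and $\log(1/\tau)$, one can either report correctly that $Z=\infty$, or find $x\in\mathcal X$ with*

$$c^\top x\le Z+\tau,\qquad 1-p(x)\le\textstyle\sum_i\beta_i+\tau/2.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $K$, the weights and $\theta$ part of the input.*

*(a) If $\varepsilon\le\varepsilon^\star$, then (1) can be solved to accuracy $\tau$ in time polynomial in the input size and $\log(1/\tau)$.*

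*(b) Suppose that $\varepsilon\le w_{\min}/2$ and that a rational $\varepsilon_0\in(0,\varepsilon^\star]$ is given. Then (1) can be solved to accuracy $\tau$ in time $(K/\tau)^{O(\lceil\varepsilon/\varepsilon_0\rceil)}\cdot\mathrm{poly}$. If all $\kappa_{jk}$ are bounded by a constant, $\varepsilon_0$ can be chosen so that the exponent is a constant.*

*Proof.* For (a), apply Theorem 1(a) and Lemma 4 with one block and $\beta_1=\varepsilon$.

For (b), define the *cap* of a block to be $w_k/2$ if the block is a singleton $\{k\}$, and $\varepsilon_0$ otherwise. We claim that $q_i$ is convex whenever $\beta_i$ is at most the cap of $S_i$. For a singleton, $q_i=\mu_k^\top x+Q^{-1}(\beta_i/w_k)\sigma_k(x)$, and the coefficient of $\sigma_k$ is nonnegative. For a larger block of total weight $W$, the function $q_i$ is the quantile of the normalized submixture at risk $\beta_i/W$. By (2) and (3), that submixture has threshold at least $\varepsilon^\star/W$, so Theorem 1(a) applies.

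The algorithm is as follows.

1. Enumerate all partitions of $[K]$ into at most $m=\lfloor2\varepsilon/\varepsilon_0\rfloor+1$ intervals.
2. For each partition, enumerate all budgets with $\sum_i\beta_i\le\varepsilon+\tau/2$ in which each $\beta_i$ is either its cap or a smaller positive multiple of $\tau/(2K)$.
3. Apply Lemma 4 to each choice and return the cheapest point found. If no point is found, report infeasibility.

There are $(K/\tau)^{O(m)}$ choices, and every point found satisfies $p(x)\ge\theta-\tau$. It remains to show that an optimal solution $x^\star$ of (1), if one exists, is feasible for one of the choices.

Let $r_k$ be the contribution of component $k$ to $1-p(x^\star)$, so that $\sum r_k\le\varepsilon\le w_{\min}/2$. Scan the indices in order. Start a new block whenever adding the next $r_k$ to the current nonempty block would give a total above $\varepsilon_0$. Each block then has total at most its cap. Any two consecutive blocks have total above $\varepsilon_0$, so there are at most $m$ blocks.

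Round each total up to the nearest allowed budget. This adds at most $\tau/2$ overall, so the resulting choice is enumerated. It satisfies $q_i(x^\star)\le b$ for every $i$.

Finally, (8) gives $\varepsilon^\star\ge w_{\min}Q(\bar z)$. For bounded $\kappa$, we can therefore take $\varepsilon_0$ to be a fixed rational multiple of $w_{\min}$. ∎

### 4.2. Matching Hardness Results

Fix rational $w$, $\theta$ and $\kappa\ge1$. Let $\mathcal C(w,\theta,\kappa)$ be the class of instances of (1), in all dimensions, that have these weights and this reliability, satisfy Assumptions 1 and 2, and have all $\kappa_{jk}\le\kappa$.

Let $\varepsilon^\star(w,\kappa)$ be the value of (3) when every $\kappa_{jk}$ is replaced by $\kappa$. Since $E_{jk}$ is nonincreasing in $\kappa_{jk}$, every instance in the class has $\varepsilon^\star\ge\varepsilon^\star(w,\kappa)$.

**Theorem 3.**

*(a) If $\varepsilon>\varepsilon^\star(w,\kappa)$ and $(\varepsilon,\kappa)\ne(w_{\min},1)$, then solving $\mathcal C(w,\theta,\kappa)$ to an accuracy $\tau$ given in binary is NP-hard. This holds even for diagonal covariance matrices.*

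*(b) If $\varepsilon>w_{\min}/2$, there are constants $\tau_0>0$ and $\kappa_0\ge1$, depending only on $w$ and $\theta$, such that solving $\mathcal C(w,\theta,\kappa_0)$ to accuracy $\tau_0$ is NP-hard. If also $\varepsilon<w_{\min}$, this holds with every $\Sigma_k=I$.*

*Proof.* See Appendix A. ∎

Theorems 2 and 3 together give the three regimes of Section 1.1. Note that $E_{jk}\to0$ as $\kappa_{jk}\to\infty$, because every $(z_j,z_k)$ eventually becomes admissible in (2). Thus, with unrestricted covariance matrices, two components make (1) NP-hard at every fixed reliability level.

## 5. Numerical Values of the Threshold

For equal weights and $K\varepsilon\le1/2$, Corollary 1 and Theorem 1 show that convexity for all means is equivalent to

$$\max_{j<k}\kappa_{jk}\le\left(z+\sqrt{1+z^2}\right)^4,\qquad z=Q^{-1}(K\varepsilon/2).$$

Table 1 evaluates this bound at the reliability levels used in [2].

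**Table 1.** Largest admissible $\kappa_{jk}$ for equal weights, rounded down. The values do not depend on $n$.

| $K$ | $\theta=0.95$ | $\theta=0.99$ | $\theta=0.999$ |
|---|---|---|---|
| 2 | 162 | 557 | 1613 |
| 5 | 51 | 299 | 1121 |
| 10 | 12 | 162 | 812 |
| 15 | none | 103 | 656 |

In the planar example of [2], the weights are equal and the covariance spectra are proportional to $(1.15,0.65)$ and $(1.47,0.33)$. Hence $\kappa_{12}\le(1.15/0.65)(1.47/0.33)<7.9$. Corollary 1 gives convexity for all $\theta\ge3/4$, as claimed in Section 1. The large random instances of [2] draw eigenvalues from intervals that reach zero. Their $\kappa_{jk}$ can far exceed the values in Table 1, and we make no convexity claim for them.

The condition can also be imposed when the mixture is fitted. Hathaway [6] proposed to regularize the likelihood by requiring all eigenvalues of every $\Sigma_j\Sigma_k^{-1}$ to be at least a constant $c_0$. This implies $\kappa_{jk}\le c_0^{-2}$. With $c_0\ge0.283$, every fitted model gives a convex chance constraint at all risk levels up to $w_{\min}/2$.

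## 6. Conclusion

Convexity of a Gaussian mixture chance constraint for all means is governed by the smallest weight and by pairs of covariance shapes. The resulting threshold is also the point at which high-accuracy optimization becomes NP-hard. Approximation in time polynomial in $1/\tau$ persists up to half the smallest weight, and fails immediately afterwards unless P = NP.

These are worst-case statements over the means, so a particular instance can be convex beyond the threshold. Two cases are not classified here. One is the single level $\varepsilon=w_{\min}$ with proportional covariance matrices. The other is the complexity at constant accuracy when $\varepsilon\ge w_{\min}$ and $\kappa$ is below the constant of Theorem 3(b). The algorithms establish complexity bounds and have not been implemented.

## Appendix A. Proofs

### Proof of Lemma 2

Take $j=1$ and $k=2$, and put $\kappa=\kappa_{12}$ and $C=(1+\kappa)/(2\sqrt\kappa)$. Let $A_1,A_2>1$ be the two factors of $F_{12}$. We have $V(a)=a_1a_2(s_1-s_2)^2/(a_1+a_2)$ and $a_1/a_2=rz_2/z_1$. Hence

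$$\frac{a_1+a_2}{a_1a_2\,y_1y_2}\,G(a)=D-A_1\frac{y_1}{y_2}-A_2\frac{y_2}{y_1},\qquad D:=\frac{(s_1-s_2)^2+y_1^2+y_2^2}{y_1y_2}. \tag{9}$$

We identify $D$ by the classical computation of the hyperbolic distance between two binary quadratic forms. The Gram matrix of $x,h$ under $\Sigma_k$ is

$$M_k=\sigma_k(x)^2\begin{pmatrix}1&s_k\\ s_k&s_k^2+y_k^2\end{pmatrix}.$$

The eigenvalues $\lambda_-\le\lambda_+$ of $M_1^{-1}M_2$ are the extreme values of $\sigma_2^2/\sigma_1^2$ on the span of $x,h$. Thus $\lambda_+/\lambda_-\le\kappa$. With $\varrho=\sigma_2(x)^2/\sigma_1(x)^2$, the trace and determinant are

$$\lambda_-+\lambda_+=\varrho\,D\,y_2/y_1,\qquad\lambda_-\lambda_+=(\varrho\,y_2/y_1)^2 .$$

Consequently,

$$D=\sqrt{\lambda_+/\lambda_-}+\sqrt{\lambda_-/\lambda_+}\le2C,\qquad y_2/y_1=\sqrt{\lambda_-\lambda_+}\,/\varrho .$$

If $G(a)>0$, then (9) gives $2\sqrt{A_1A_2}<D\le2C$. This is the required inequality.

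Conversely, suppose that $A_1A_2<C^2$, so that $\kappa>1$. Let $x,h$ span the plane of two eigenvectors of $\Sigma_1^{-1}\Sigma_2$ belonging to its smallest and largest eigenvalues. Then $D=2C$. As $x$ varies in this plane, $\varrho$ covers $[\lambda_-,\lambda_+]$, so $y_2/y_1$ covers $[\kappa^{-1/2},\kappa^{1/2}]$. This range holds whenever $\kappa>1$, which proves (b).

Both $\sqrt{A_1/A_2}$ and its reciprocal are at most $\sqrt{A_1A_2}<C\le\sqrt\kappa$. We can therefore arrange that $y_2/y_1=\sqrt{A_1/A_2}$. The right side of (9) is then $2C-2\sqrt{A_1A_2}>0$. ∎

### Proof of Corollary 1

Let $(z_j,z_k)$ be admissible in (2), and write $z_j=\sinh t_j$ and $z_k=\sinh t_k$. By the Cauchy–Schwarz inequality,

$$\sqrt{F_{jk}}\ge\sqrt{1+z_j^2}\sqrt{1+z_k^2}+z_jz_k=\cosh(t_j+t_k).$$

Since $(1+\kappa)/(2\sqrt\kappa)=\cosh(\frac12\ln\kappa)$, we get $t_j+t_k<\frac12\ln\kappa$.

The function $t\mapsto Q(\sinh t)$ is decreasing. Its second derivative is $\phi(\sinh t)\sinh^3t$, so it is convex on $[0,\infty)$. Hence

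$$w_jQ(z_j)+w_kQ(z_k)\ge2w_{\min}\,Q\big(\sinh(\tfrac14\ln\kappa)\big)=2w_{\min}Q(\bar z),$$

which proves (8).

Now let the weights be equal. If $\kappa=1$, both sides of (8) equal $w_{\min}/2$. Otherwise, take a pair with $\kappa_{jk}=\kappa$ and set $z_j=z_k=z\in(0,\bar z)$. Then

$$\sqrt{F_{jk}}=1+2z^2<1+2\bar z^2=\cosh(\tfrac12\ln\kappa),$$

so this point is admissible. Letting $z\uparrow\bar z$ gives equality in (8).

Finally, $\kappa\le12.5$ gives $\bar z<0.6744<Q^{-1}(1/4)$, so $2Q(\bar z)>1/2$. ∎

### Proof of Lemma 4

*Step 1: Lipschitz bound.* Let $W_i=\sum_{k\in S_i}w_k$. The value $q_i(x)$ lies between the smallest and the largest of the numbers $\mu_k^\top x+Q^{-1}(\beta_i/W_i)\sigma_k(x)$ for $k\in S_i$. Thus $|q_i(x)|\le2^{\mathrm{poly}}\|x\|$. As $q_i$ is convex and positively homogeneous, it is $2^{\mathrm{poly}}$-Lipschitz.

*Step 2: Evaluation.* Fix a rational $x\ne0$, and let $\underline\sigma$ and $\overline\sigma$ be the smallest and largest $\sigma_k(x)$. Define

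$$T(t)=\sum_{k\in S_i}w_kQ\big((t-\mu_k^\top x)/\sigma_k(x)\big).$$

At $t=q_i(x)$, all arguments of $Q$ are nonnegative. Since $\phi/Q\ge1/4$ on $[-1,\infty)$, we have $(\ln T)'\le-1/(4\overline\sigma)$ for $t\ge q_i(x)-\underline\sigma$. Hence, for $\eta\le\underline\sigma$,

$$|t-q_i(x)|\ge\eta\quad\Longrightarrow\quad|T(t)-\beta_i|\ge\beta_i\eta/(8\overline\sigma).$$

The function $Q$ can be evaluated to $N$ bits in polynomial time, using its Taylor series on $|z|\le\sqrt{2N}$ and the Gaussian tail bound elsewhere. Bisection therefore evaluates $q_i(x)$ within $\eta$ in time polynomial in the data, the size of $x$ and $\log(1/\eta)$.

*Step 3: Minimization.* We use [4, Theorem 4.3.13]. It concerns a convex function with an approximate evaluation oracle, and a convex body with a weak membership oracle and known inner and outer balls. In oracle-polynomial time, it finds a point within $\eta$ of the body whose value exceeds the minimum over the $\eta$-interior by at most $\eta$.

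For a nonempty rational polytope, linear programming gives its affine hull and a relative inner ball of radius $2^{-\mathrm{poly}}$. Running the theorem at accuracy $2^{-\mathrm{poly}}\eta$ and contracting the output toward the center of that ball gives a point of the polytope itself. By Step 1, we can thus minimize $\hat q=\max_iq_i$ over such a polytope to any additive accuracy in polynomial time.

For a rational $t$, let $\mathcal X_t=\{x\in\mathcal X:c^\top x\le t\}$. Reject $t$ if $\mathcal X_t$ is empty. Otherwise, find a point of $\mathcal X_t$ that minimizes $\hat q$ within $\eta/3$, and evaluate $\hat q$ there within $\eta/3$. Accept $t$ if the computed value is at most $b+2\eta/3$, and reject it otherwise.

Acceptance gives a point with $\hat q\le b+\eta$, and rejection proves $Z>t$. If $\mathcal X$ is empty or $t=\max_{\mathcal X}c^\top x$ is rejected, report $Z=\infty$. Otherwise, bisection on $t$ gives $x\in\mathcal X$ with $c^\top x\le Z+\tau$ and $\hat q(x)\le b+\eta$.

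*Step 4: Probability error.* Suppose that $x\ne0$. Then $\mathbb P[\xi^\top x>b+\eta]\le\sum_i\beta_i$. It suffices to bound the density of $\xi^\top x$ on $[b,b+\eta]$ by $2^{\mathrm{poly}}$, uniformly over $\mathcal X\setminus\{0\}$, and to take $\eta=2^{-\mathrm{poly}}\tau$.

If $b=0$, then $0\notin\mathcal X$. Hence $\sigma_k\ge2^{-\mathrm{poly}}$ on $\mathcal X$, and the bound follows.

If $b\ne0$, take $\eta\le|b|/2$ and let $m_0=\max_k(\mu_k^\top\Sigma_k^{-1}\mu_k)^{1/2}$. For $z=(t-\mu_k^\top x)/\sigma_k(x)$,

$$|t|\,\phi(z)/\sigma_k(x)\le(|z|+m_0)\phi(z)\le1+m_0 .$$

Thus the density on $[b,b+\eta]$ is at most $2(1+m_0)/|b|$.

Finally, if $x=0$, then $b\ne0$ and $0\le b+\eta$. This forces $b>0$, so $p(x)=1$. ∎

### Proof of Theorem 3(a)

We reduce from SUBSET SUM: given positive integers $d_0,\dots,d_m$, decide whether $\sum_{i=1}^md_iu_i=d_0$ has a solution $u\in\{0,1\}^m$.

*Step 1: A fixed point of negative curvature.* Let $j$ belong to a pair that minimizes the critical risk in the definition of $\varepsilon^\star(w,\kappa)$. In dimension two, take $\Sigma_j=\operatorname{diag}(1,\kappa)$ and $\Sigma_k=I$ for $k\ne j$. This mixture has threshold $\varepsilon^\star(w,\kappa)$.

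Theorem 1(b) gives means $\mu_k$ and linearly independent $x^0,h$ with $q''<0$. By continuity, we take them to be rational. These data, and all constants below, are independent of the SUBSET SUM instance.

Let $f(t,\omega)$ be the $\theta$-quantile of

$$\sum w_k\,\mathcal N\big(\mu_k^\top(x^0+th),\ \sigma_k(x^0+th)^2+\omega\big).$$

It is smooth on $[0,1]^2$, and there

$$f(t,\omega)=f_0+f_1t-\gamma t^2+O(t^3+\omega),\qquad\gamma>0. \tag{10}$$

By compactness, the density of this mixture is at least a constant $c_1>0$ within distance one of $f(t,\omega)$. Hence bisection evaluates $f$ to $N$ bits in time polynomial in $N$. Finite differences then do the same for $f_0$, $f_1$ and $\gamma$.

*Step 2: Matsui's polytope.* Let $\Pi$ be the set of $(u,U)\in[0,1]^m\times[0,1]^{m\times m}$ with

$$\sum_{i=1}^md_iu_i=d_0,\qquad U_{ii}=u_i,\qquad u_i+u_l-1\le U_{il}\le\min\{u_i,u_l\}\quad(i\ne l).$$

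We may assume that $\Pi\ne\emptyset$, since otherwise the answer is no. Cramer's rule gives an integer $\Delta\ge2$ of polynomial length that bounds the denominators of all vertex coordinates. Define

$$\rho=\frac1{4m^2\Delta},\qquad t=\sum_i\rho^iu_i,\qquad\ell=\sum_{i,l}\rho^{i+l}U_{il},\qquad g=\frac{\rho^{2m}}{4\Delta}.$$

On $\Pi$, both $t$ and $\ell$ lie in $[0,1]$. If $u_i$ or $u_l$ is binary, then $U_{il}=u_iu_l$. So in a yes-instance, $\ell-t^2=0$ at some point of $\Pi$.

In a no-instance, every vertex has a first fractional coordinate $u_e$, and $u_e(1-u_e)\ge1/(2\Delta)$. All terms of $\ell-t^2=\sum_{i,l}\rho^{i+l}(U_{il}-u_iu_l)$ with $\min\{i,l\}<e$ vanish. Therefore

$$\ell-t^2\ge\rho^{2e}\left(\frac1{2\Delta}-m^2\rho\right)\ge g .$$

Since $\ell-t^2$ is concave, this inequality holds on all of $\Pi$.

*Step 3: Embedding.* Put $\delta=g/C$, where $C$ is a large integer constant. Compute rationals $\tilde f_0,\tilde f_1,\tilde\gamma$ within $\delta^3$ of $f_0,f_1,\gamma$. Define

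$$\mathcal X=\{(x^0+\delta th,\ x')\ :\ x'=\delta^2(u,U),\ (u,U)\in\Pi\}.$$

This polytope has a linear description of polynomial size and misses the origin.

Use the covariance matrices $\operatorname{diag}(\Sigma_k,I)$, whose relative condition numbers are at most $\kappa$. Use the means $(\mu_k,\nu)$, where $\nu$ is defined by the linear identity

$$\nu^\top x'=-\tilde f_1\delta t+\tilde\gamma\delta^2\ell .$$

Set $b=\tilde f_0+\tilde\gamma\delta^2g/2$ and $c=0$.

On $\mathcal X$, the quantile of the new instance is $q=f(\delta t,\|x'\|^2)+\nu^\top x'$. Since $\|x'\|^2\le(m+m^2)\delta^4\le\delta^3$, equation (10) gives

$$q-b=\gamma\delta^2\,(\ell-t^2-g/2)+O(\delta^3),$$

where the implied constant does not depend on $C$. Recall that $\delta^2g=C\delta^3$.

For large $C$, a yes-instance therefore has a point with $q<b$, so (1) is feasible. In a no-instance, $q-b\ge\gamma C\delta^3/4$ throughout $\mathcal X$. Since $\delta\le1/C$, for large $C$ we obtain

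$$p\le\theta-c_1\min\{1,\ \gamma C\delta^3/4\}<\theta-\delta^3\quad\text{on }\mathcal X .$$

An algorithm with accuracy $\tau=\delta^3$ must return a point in the first case and report infeasibility in the second. As $\tau$ has polynomial length, the reduction is polynomial. ∎

### Proof of Theorem 3(b)

By [5], there is a rational $\alpha\in(0,1)$ for which the following problem is NP-hard. Given a graph and an integer $M\ge1$, distinguish a maximum cut of size at least $M$ from one of size at most $(1-\alpha)M$.

Take $M$ disjoint copies of the graph, with $N$ vertices in total and edge set $\mathcal E$. Let $\mathcal X$ consist of the points $x=(1,x')$ with

$$x'=\left(\Big(\frac{u_i-u_l}{2M}\Big)_{il\in\mathcal E},\ \frac{\alpha u}{2N}\right),\qquad u\in[-1,1]^N .$$

This polytope has a linear description of polynomial size and misses the origin.

The function $r=\|x'\|^2$ is convex in $u$, so it is maximized at a sign vector. There it equals $\alpha^2/(4N)$ plus $M^{-2}$ times the size of the corresponding cut. In a yes-instance, some point has $r=1$ by continuity. In a no-instance, $r\le1-\alpha/2$ everywhere.

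Let $w_1=w_{\min}$, $b=0$ and $c=0$, and let $e_1$ be the first unit vector. Set

$$\mu_1=\beta e_1,\quad\Sigma_1=I,\qquad\mu_k=-\Lambda e_1,\quad\Sigma_k=\operatorname{diag}(1,\kappa_0^{-1}I)\quad(k\ge2).$$

Then $1-p(x)=\psi(r)$, where

$$\psi(r)=w_1\Phi\!\left(\frac{\beta}{\sqrt{1+r}}\right)+(1-w_1)\,Q\!\left(\frac{\Lambda}{\sqrt{1+r/\kappa_0}}\right). \tag{11}$$

We now choose the rational constants $\beta$, $\Lambda$ and $\kappa_0$. If $\varepsilon<w_1$, put $\varepsilon_1=\varepsilon$. Otherwise, choose $\varepsilon_1\in(w_1/2,w_1)$ with $\varepsilon-\varepsilon_1<1-w_1$. In both cases $\varepsilon_1/w_1\in(1/2,1)$, so there is a rational $\beta>0$ with

$$w_1\Phi(\beta/\sqrt2)<\varepsilon_1<w_1\Phi\big(\beta/\sqrt{2-\alpha/2}\big).$$

The second term of (11) can be made arbitrarily close to $\varepsilon-\varepsilon_1$, uniformly for $r\in[0,1]$. If $\varepsilon<w_1$, take $\kappa_0=1$ and $\Lambda$ large. Otherwise, take $\Lambda$ close to $Q^{-1}((\varepsilon-\varepsilon_1)/(1-w_1))$ and $\kappa_0$ large.

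The first term of (11) decreases in $r$. Hence there is a constant $\tau_0>0$ with

$$\psi(1)<\varepsilon,\qquad\psi(r)>\varepsilon+\tau_0\quad\text{for }0\le r\le1-\alpha/2 .$$

A yes-instance makes (1) feasible, whereas a no-instance has $p<\theta-\tau_0$ throughout $\mathcal X$. Solving (1) to accuracy $\tau_0$ distinguishes the two. ∎
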